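# Can Constant-Step SGD Overfit a Two-Layer ReLU Network under Logistic Loss?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logistic loss, a two-layer ReLU network can memorize noisy labels at an arbitrarily flat point. Flatness therefore cannot by itself explain why training with a sizeable learning rate avoids overfitting. We study the training process instead: multi-pass SGD with a constant step size $\eta$, on both layers of a network of any width, with no regularization and no injected noise. Suppose $\eta$ is at least a constant multiple of $\epsilon_n=(\log n/n)^{(d+2)/(2d+1)}$, which is the minimax rate for this model up to the logarithm. We prove that for $e^{c/\eta}$ steps, SGD cannot overfit unless its training loss first becomes polynomially large. Averaged over any sufficiently long window, the excess test risk is at most twice the excess training loss plus $O(\eta)$. For univariate inputs this gives the rate $\widetilde O(n^{-4/5})$, and we show that the exponent of the step size threshold is sharp. For sufficiently noisy labels, including random labels, the condition on the training loss can be dropped. The results cover ReLU networks on symmetric inputs and leaky ReLU networks with biases.

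## 1 Introduction

A wide two-layer network trained with a small enough step size fits arbitrary labels (Du et al., 2019; Ji and Telgarsky, 2020). With a larger step it often stops short of fitting the noise. Minima stability offers an explanation: training can only settle where the loss is flat, and flat networks represent regular functions. For square loss, this reasoning yields generalization bounds (Qiao et al., 2024).

Qiao and Wang (2025) showed that it breaks down for logistic loss, where confident interpolants are arbitrarily flat. They recover an $\widetilde O(n^{-2/5})$ bound on part of a univariate domain, for networks that are assumed to be flat, bounded, well fitted and already consistent. They leave open what the training dynamics select. We address this question for SGD.

**Our contributions.**

1. We prove an oracle inequality along the trajectory (Theorem 3.1). It holds for exponentially many steps, or until the training loss blows up. It concerns the true test risk on the whole domain, in any fixed dimension. It assumes no flatness, convergence, bounded predictions or prior consistency. At the smallest permitted step size, its additive error is the minimax rate up to a logarithm.
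2. For univariate inputs, the inequality fails for $\eta=n^{-a}$ with any $a>4/5$ (Proposition 3.3).
3. We remove the blow-up clause for polynomially many epochs under every target, and for exponentially many when the labels are noisy enough (Theorem 3.4). In particular, SGD needs exponential time to memorize random labels.
4. Keeping the stretch of training with the lowest *training* loss gives a consistent estimator (Theorem 3.5). This guarantee makes no assumption on the trajectory.

**Technical Novelty.** Stability arguments bound the complexity of a network by $O(1/\eta)$, which is too weak for the optimal rate. We prove a *noise floor*: along the trajectory, the excess risk is at least of order $\eta\|\theta\|^2$. Fitting noise requires norm, and above the step size threshold, that norm costs more training loss than the fitted noise saves. The floor holds away from equilibrium and across changes of activation pattern. It also forms a barrier, because the norm changes slowly and SGD must cross a region of very large loss to reach an interpolant.

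### 1.1 Disclaimers and Limitations

We analyze single-sample SGD and make no claim about full-batch descent. Assumption 2.1 requires every neuron to see a non-degenerate part of the data. It covers the univariate model of Qiao and Wang (2025), without an output bias, once the activation has any fixed leak. It does not cover their exact model, in which a neuron can be active on a few boundary points only. Constants depend on the dimension and the leak, but never on the width.

For general targets we do not exclude a blow-up after polynomially many epochs. We also do not prove that SGD fits the data to minimax accuracy. Theorem 3.1 converts the fit that SGD achieves into a test guarantee, and the end-to-end rate of Theorem 3.5 is slower.

### 1.2 Related Work

**Implicit bias of minima stability.** Mulayoff et al. (2021), Ma and Ying (2021) and Wu and Su (2023) bound the complexity of stable interpolating minima. Qiao et al. (2024), Liang et al. (2025) and Qiao and Wang (2025) allow noisy labels. These results describe points that satisfy a curvature condition. Here a curvature bound is a consequence of the dynamics.

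**Gradient noise as a regularizer.** Label noise moves SGD toward flatter minimizers (Blanc et al., 2020; Li et al., 2022). Global results are available for quadratically parametrized and linear networks (HaoChen et al., 2021; Pillaud-Vivien et al., 2022; Stéphanovitch and Stromme, 2026). Andriushchenko et al. (2023) argue, from experiments and an SDE model, that large steps keep the loss elevated and thereby regularize. That picture is the closest precursor of ours. The balance between drift and variance behind our floor is a fluctuation–dissipation relation, which Yaida (2019) derived for stationary SGD.

**Generalization of multi-pass training.** Stability bounds for nonconvex SGD use decaying steps and grow with time (Hardt et al., 2016; Ma et al., 2026). Time-independent bounds are known for Langevin dynamics (Harel et al., 2025). Optimal rates are known in the kernel regime with a tuned stopping time (Zhou et al., 2026). Theorem 3.1 allows the features to move arbitrarily far and needs no tuned stopping time.

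## 2 Problem Setup

We write $\sigma(z)=1/(1+e^{-z})$ and $z^+=\max(z,0)$. Positive constants $c,C$ may change from line to line. They depend only on the quantities $d,\alpha,\kappa,A,B$ introduced below.

**Two-layer network.** Fix $d\ge2$ and $\alpha\in[0,1)$. Let $\phi(z)=\max(z,\alpha z)$, with the convention $\phi'(0)=1$. A network of arbitrary width $k$ is
$$f_\theta(x)=\sum_{j=1}^k a_j\phi(w_j\cdot x),\qquad \theta=(a_j,w_j)_{j\le k},\quad w_j\in\mathbb R^d .$$
We call $\theta$ *admissible* if $|a_j|\le\|w_j\|$ for all $j$. Balanced initializations and initializations with a zero output layer are admissible.

**Data generation.** The pairs $(x_i,y_i)_{i\le n}$ are i.i.d., with $\|x\|\le1$, $y\in\{0,1\}$ and $\mathbb P(y=1\mid x)=\sigma(f_0(x))$. The target $f_0$ is any measurable function with $|f_0|\le B$.

**Assumption 2.1.** There are $\kappa,A>0$ such that, for all $w$, all unit vectors $v$ and all $t>0$,
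$$\mathbb E[\phi'(w\cdot x)xx^\top]\succeq2\kappa I,\qquad \mathbb P(|v\cdot x|\le t)\le At .$$

The assumption holds for ReLU ($\alpha=0$) when $x$ is uniform on the sphere or has a bounded symmetric density. It holds for every $\alpha>0$ when $x=(\tilde x,1)/\sqrt2$ and $\tilde x$ has a bounded density on the unit ball of $\mathbb R^{d-1}$. The last coordinate then supplies the biases. We call this second example with $d=2$ the *univariate model*. Its networks are linear splines with $\int|f_\theta''|\le C\|\theta\|^2$.

**Logistic loss.** Let $\ell(z,y)=\log(1+e^z)-yz$, and let $\mathbb E_n$ denote the sample average. The training loss is $\mathcal L(f)=\mathbb E_n\ell(f(x),y)$. The excess training loss and excess test risk are
$$\widehat{\mathcal E}(f)=\mathcal L(f)-\mathcal L(f_0),\qquad \mathcal E(f)=\mathbb E[\ell(f(x),y)-\ell(f_0(x),y)]\ge0 .$$
We write $\mathcal L(\theta)$ for $\mathcal L(f_\theta)$, and similarly for the other two.

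**Stochastic gradient descent.** With indices $i_t$ drawn independently and uniformly from $\{1,\dots,n\}$,
$$\theta_{t+1}=\theta_t-\eta g_t,\qquad g_t=\big(\sigma(f_{\theta_t}(x_{i_t}))-y_{i_t}\big)\nabla_\theta f_{\theta_t}(x_{i_t}).$$
A *window* $W$ is a set of at least $1/\eta$ consecutive times, and $\langle F\rangle_W=|W|^{-1}\sum_{t\in W}F(\theta_t)$.

**Scales.** Put
$$p=\frac{2(d-1)}{d+2},\qquad \epsilon_n=\Big(\frac{\log n}{n}\Big)^{\frac2{2+p}},\qquad \rho=\Big(\frac{\epsilon_n}{\eta}\Big)^{\frac{2+p}4},\qquad N=\Big(\frac n{\log^2n}\Big)^{1/p}.$$
Up to the logarithm, $\epsilon_n$ is the minimax squared error for networks of bounded norm (Mammen and van de Geer, 1997; Parhi and Nowak, 2023). For bounded logits, squared error and excess logistic risk are comparable.

The *blow-up time* is
$$\tau=\inf\{t:\mathcal L(\theta_t)>M\},\qquad M=\eta N/\log n .$$
Since $p<2$, the level $M$ grows polynomially in $n$ whenever $\eta\ge\epsilon_n$.

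## 3 Main Results

Fix a horizon $T\ge1$ and $\delta\in(0,1)$, and put $\iota=\log(2T/\delta)$. Except in Proposition 3.3, we assume
$$n\ge C,\qquad C\epsilon_n\le\eta\le c,\qquad \iota\le c/\eta .\tag{1}$$
The theorems hold on an event of probability at least $1-1/n$ over the sample (Lemma A.3). The probabilities in their statements refer to the indices $i_t$. The width and the initialization may depend on the sample.

### 3.1 SGD cannot overfit before it blows up

**Theorem 3.1.** Let $\theta_0$ be admissible with $\|\theta_0\|^2\le N$. With probability at least $1-\delta$, every window $W\subset[0,\min(\tau,T))$ satisfies
$$\eta\,\langle\|\theta\|^2\rangle_W\le C\Big(\langle\widehat{\mathcal E}\rangle_W^++\eta+\frac\iota{|W|}\Big),\tag{2}$$
$$\big\langle|\mathcal E-\widehat{\mathcal E}|\big\rangle_W\le C\rho\Big(\langle\widehat{\mathcal E}\rangle_W^++\eta+\frac\iota{|W|}\Big).\tag{3}$$

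The proof is in Appendix B. When $\eta\gg\epsilon_n$ we have $\rho\to0$, so the excess training and test curves agree to leading order above the level $\eta+\iota/|W|$. Since $\mathcal E\ge0$, inequality (3) also gives
$$\langle\mathcal L\rangle_W\ge\mathcal L(f_0)-C\rho\,(\eta+\iota/|W|).\tag{4}$$
Thus SGD cannot fit the training set noticeably better than the ground truth does.

**Corollary 3.2.** In the univariate model take $\eta=C(\log n/n)^{4/5}$, and call $n$ consecutive steps an epoch. With probability at least $1-1/n$, each of the first $e^{n^{1/5}}$ epochs satisfies
$$\langle\mathcal E\rangle_W\le2\langle\widehat{\mathcal E}\rangle_W^++C(\log n/n)^{4/5},$$
as long as the training loss has not exceeded $n$.

This is (3) with $M\ge n$, $\iota\le2n^{1/5}$ and $C\rho\le1$. Every such epoch that fits the data to within $\widetilde O(n^{-4/5})$ of $f_0$ has excess risk $\widetilde O(n^{-4/5})$. This is the square of the rate that Qiao and Wang (2025) obtain in their setting.

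**Comparison with minima stability.** Wherever the Hessian exists, $\lambda_{\max}(\nabla^2\mathcal L)\le\|\theta\|^2/4+1$. So (2) shows that well-fitted iterates are flat. On a long window with excess training loss $O(\eta)$, the average squared norm and sharpness are $O(1)$, far below the stability threshold $2/\eta$. The difference matters for the rate. The univariate rate at squared norm $V$ is $V^{2/5}n^{-4/5}$, so the bound $V=1/\eta$ would give only $n^{-12/25}$ in Corollary 3.2.

### 3.2 The step size threshold is sharp

**Proposition 3.3.** Consider the univariate model with uniform $\tilde x$ and $f_0=0$. Let $n\ge C$ and $\eta\le cn^{-4/5}$. There is an admissible, sample-dependent $\theta_0$ with $\|\theta_0\|\le1$ such that, with probability at least $0.8$ over the sample and the indices,
$$\widehat{\mathcal E}(\theta_t)\le-cn^{-4/5}\qquad\text{for all }t\le3/\eta .$$

The proof is in Appendix C. For $\eta=n^{-a}$ with $a>4/5$, we have $\rho\eta\log n=o(n^{-4/5})$. Hence (3) and (4) are false for these step sizes.

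### 3.3 Removing the blow-up clause

**Theorem 3.4.** There are constants $s,\gamma\in(0,1)$ with the following property. Let $\theta_0$ be admissible with $\eta\|\theta_0\|^2\le s$. Suppose that either

- (a) $T\le c\eta^{-2}\log n$, or
- (b) $|f_0|\le\gamma$.

Then, with probability at least $1-2\delta$, inequalities (2)–(4) hold for every window in $[0,T)$.

The proof is in Appendix D. In the setting of Corollary 3.2, part (a) covers $n^{3/5}$ epochs, up to logarithms, for every target.

Part (b) allows $T=e^{c/\eta}$. It applies to any binary concept whose labels are flipped with probability in $[\sigma(-\gamma),1/2]$. For random labels and $\eta\gg\epsilon_n$, the training loss averaged over any window stays above $\log2-o(1)$ for exponentially long, however wide the network is. The proof shows that SGD's own noise pushes the norm down whenever $\eta\|\theta\|^2$ reaches $s$.

### 3.4 Learning without early stopping

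Cut $[0,\min(\tau,T))$ into consecutive windows of $\lceil1/\eta\rceil$ steps, discarding an incomplete last one. Select the window with the lowest average training loss. Let $\bar f$ be the average of $f_{\theta_t}$ over that window.

**Theorem 3.5.** Let $\theta_0$ have a zero output layer and norm $R\in[1,M]$, and let $T\ge\eta^{-3/2}$. Let $\theta^*$ have the same hidden weights as $\theta_0$ and any output weights $a^*$. Suppose that
$$\omega:=\mathcal E(\theta^*)+\|a^*\|^4+\eta R^2\iota\le c .$$
Then $\mathcal E(\bar f)\le C\omega$ with probability at least $1-2\delta$.

Appendix E gives the proof and derives two consequences for random hidden weights of a suitable scale. In the model with biases, $\bar f$ is consistent for every bounded $f_0$, provided $\eta\iota\to0$ and $k\to\infty$. In the univariate model with $\int|f_0''|=O(1)$, it attains the rate $\widetilde O(n^{-24/55})$ in probability, which is faster than $n^{-2/5}$. Neither statement assumes that training reaches a flat or well-fitted point.

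## 4 Conclusion

Flat interpolants exist under logistic loss, but constant-step SGD cannot reach them in subexponential time without a blow-up of its training loss. The step size at which this protection begins coincides, up to logarithms, with the minimax rate. Three questions remain open: whether blow-ups can be excluded for all regular targets, whether SGD fits such targets to minimax accuracy, and what happens when neurons can isolate boundary points.

## A Technical Lemmas

### A.1 Properties of the Loss and the Update

The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions are taken under $\mathbb E_n$. We write $\mathbb E_t$ for expectation given the trajectory up to time $t$, $\Delta$ for a one-step increment, and $f_t=f_{\theta_t}$. Put
$$\nu=\sqrt{\log n/n},\qquad u_\theta=f_\theta-f_0,\qquad \xi=y-\sigma(f_0(x)),\qquad r=\sigma(f_\theta(x))-y .$$
The excess risk at $x$ is $\mathrm{kl}_x(u)=\int_0^u[\sigma(f_0(x)+v)-\sigma(f_0(x))]\,dv$. Define
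$$e(\theta)=\mathbb E_n\mathrm{kl}_x(u_\theta),\qquad Q(\theta)=e(\theta)+\eta\|\theta\|^2+\eta .$$
Then $\mathcal E=\mathbb E\,\mathrm{kl}_x(u_\theta)$ and $\widehat{\mathcal E}=e-\mathbb E_n[\xi u_\theta]$.

The function $\mathrm{kl}_x$ is 1-Lipschitz and satisfies $c\min(u^2,|u|)\le\mathrm{kl}_x(u)\le u^2/8$. Together with $|f_\theta|\le\|\theta\|^2/2$ and Pinsker's inequality, this gives
$$\|u_\theta\|_1\le C(\sqrt e+e),\qquad\|u_\theta\|_2^2\le C(1+\|\theta\|^2)e,\qquad\|\sigma(f_\theta)-\sigma(f_0)\|_2\le\min(1,\sqrt e).\tag{5}$$

**Lemma A.1.** Let $\eta\le1/5$ and let $\theta_0$ be admissible. Then every iterate is admissible, and a step moves $a_j$ and $w_j$ by at most $\eta\|w_j\|$. Over at most $3/\eta$ steps, $\|\theta\|^2$ changes by a factor of at most $K=\exp(7)$. Moreover,
$$\Delta\|\theta_t\|^2=-4\eta\,r f_t(x_{i_t})+\eta^2\|g_t\|^2,\tag{6}$$
where $r$ is evaluated at the sampled point.

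*Proof.* With $b=-\eta r\phi'(w\cdot x)$, a neuron is updated by $a'=a+b\,w\cdot x$ and $w'=w+bax$. Hence
$$a'^2-\|w'\|^2\le(1-b^2\|x\|^2)(a^2-\|w\|^2)\le0 .$$
The other claims follow from $|b|\le\eta$, $\|\nabla f_\theta(x)\|\le\|\theta\|$ and $\theta\cdot\nabla f_\theta=2f_\theta$. ∎

### A.2 Metric Entropy and the Good Event

**Lemma A.2.** On the unit ball, the class $\{f_\theta:\|\theta\|^2\le V\}$, taken over all widths, has sup-norm metric entropy at most $C(V/z)^p\log(2V/z)$ at each scale $z\le V$.

*Proof.* We follow the zonoid argument of Bach (2017). By scaling, take $V=1$. Since $\phi(t)=\frac{1+\alpha}2t+\frac{1-\alpha}2|t|$, each network is a bounded linear function plus $c_+\int|w\cdot x|\,d\mu_+-c_-\int|w\cdot x|\,d\mu_-$. Here $c_\pm\in[0,1]$ and $\mu_\pm$ are probability measures on $S^{d-1}$.

Theorem 1 of Siegel (2025) states that any such measure can be replaced by one with $m$ atoms, changing the integral by at most $Cm^{-1/2-3/(2(d-1))}=Cm^{-1/p}$ uniformly in $x$. Take $m=\lceil Cz^{-p}\rceil$ and round the $O(m)$ parameters to precision $cz/m$. ∎

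**Lemma A.3.** With probability at least $1-1/n$, the following hold.

(a) For all $w$, all unit $v$ and all $t\ge0$,
$$\mathbb E_n[\phi'(w\cdot x)xx^\top]\succeq\kappa I,\qquad\|\mathbb E_n[\xi\phi'(w\cdot x)x]\|\le C\nu,\qquad\mathbb E_n\mathbf 1\{|v\cdot x|\le t\}\le C(t+\nu^2).$$

(b) Whenever $\|\theta\|^2\le n^3$, we have $|\widehat{\mathcal E}-e|+|\mathcal E-e|\le C\rho Q$.

(c) For each $F$ in a fixed finite list of bounded functions $F(x,z)$ that are Lipschitz in $z$,
$$\sup_{\|\theta\|^2\le K^2N}|\mathbb E_n[\xi F(x,f_\theta(x))]|\le C(\log n)^{-1/2}.$$

The list in (c) consists of the functions used in Lemma A.5 and Appendix D. Parts (a) and (c) do not involve $\eta$.

*Proof.* Part (a) follows from the Vapnik–Chervonenkis inequality for halfspaces and its relative-deviation form for slabs.

For the other parts we condition on the inputs and use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Let $\zeta_i\in[-1,1]$ be independent and centered. Let $\mathcal G$ be a class with $\|\cdot\|_2$-radius $D$ and entropy $H(z)$. Then, with probability at least $1-2n^{-16}$,
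$$\sup_{G\in\mathcal G}|\mathbb E_n\zeta G|\le\frac C{\sqrt n}\Big(\int_0^D\sqrt{H(z)}\,dz+D\sqrt{\log n}\Big).$$
In (c) the radius is bounded. By Lemma A.2 the right side is at most $CN^{p/2}\nu=C(\log n)^{-1/2}$.

For (b), let $F_x$ be 1-Lipschitz with $F_x(0)=0$, and let $V\ge1$. If $Q\le\eta V$, then $\|\theta\|^2\le V$, and (5) gives $\|u_\theta\|_2\le C\sqrt\eta\,V$. On this set Dudley's bound is
$$CV\eta^{1/2-p/4}\nu=C\rho\,\eta V .$$
A union bound over $O(\log n)$ dyadic values of $V$ shows that, with probability at least $1-n^{-15}$,
$$|\mathbb E_n[\zeta F_x(u_\theta)]|\le C_0\rho\,Q(\theta)\qquad\text{whenever }\|\theta\|^2\le n^3.\tag{7}$$
Taking $\zeta=\xi$ and $F_x(u)=u$ bounds $|\widehat{\mathcal E}-e|$.

To compare $\mathcal E$ with $e$ we use offset symmetrization (Liang et al., 2015). Introduce an independent copy of the inputs by Jensen's inequality, and swap pairs according to random signs $\zeta_i$. This gives
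$$\mathbb E\sup_\theta\Big(|\mathcal E-e|-C_0\rho(\mathcal E+e+2\eta\|\theta\|^2+2\eta)\Big)^+\le2\,\mathbb E\sup_\theta\Big(|\mathbb E_n\zeta\,\mathrm{kl}_x(u_\theta)|-C_0\rho Q\Big)^+ ,$$
with both suprema over $\|\theta\|^2\le n^3$. The last supremum is at most $Cn^3$ and vanishes on the event (7). The right side is therefore at most $Cn^{-12}$. Apply Markov's inequality at the level $\rho\eta\ge1/n$, and rearrange using $C_0\rho\le1/2$. ∎

We work on this event from now on.

### A.3 The Effect of One Step

**Lemma A.4.** Let $\theta$ be admissible and $0<\zeta\le1$. Let $\theta'$ differ from $\theta$ by at most $\zeta\|w_j\|$ in each $a_j$ and each $w_j$. Let $\pi$ map the unit ball to a finite $\zeta$-net of it, with $\|\pi x-x\|\le\zeta$. Then $|f_{\theta'}-f_\theta|\le3\zeta\|\theta\|^2$, and
$$\|f_{\theta'}-f_\theta-\nabla f_\theta\cdot(\theta'-\theta)\|_1\le C\zeta(\zeta+\nu^2)\|\theta\|^2,\tag{8}$$
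$$\mathbb E_n\|\nabla f_{\theta'}(x)-\nabla f_\theta(x)\|^2+\mathbb E_n\|\nabla f_\theta(\pi x)-\nabla f_\theta(x)\|^2\le C(\zeta+\nu^2)\|\theta\|^2.\tag{9}$$

*Proof.* The uniform bound holds because $\phi$ is 1-Lipschitz. The linearization error of one neuron is
$$(a'-a)[\phi(w'\cdot x)-\phi(w\cdot x)]+a\big[\phi(w'\cdot x)-\phi(w\cdot x)-\phi'(w\cdot x)(w'-w)\cdot x\big].\tag{10}$$
Its activation can change only on the slab $E=\{|w\cdot x|\le\zeta\|w\|\}$. So (10) is at most $\|w\|^2(\zeta^2+\zeta\mathbf 1_E)$ in absolute value. Its contribution to either squared difference in (9) is at most $C\|w\|^2(\zeta^2+\mathbf 1_E)$. Apply Lemma A.3(a) and sum over the neurons. ∎

The next lemma shows that the mean gradient is small near $f_0$, while individual steps always move the function.

**Lemma A.5.** Let $J_\theta=\mathbb E_n[x\,\nabla f_\theta(x)^\top]$, so that $\|J_\theta\|\le\|\theta\|$. For admissible $\theta$ with $\|\theta\|^2\le K^2N$,
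$$\|\mathbb E_n[r\nabla f_\theta]\|\le C\|\theta\|\big(\min(1,\sqrt e)+\nu\big),\qquad\|J_\theta\|_F\ge\kappa\|\theta\|,\qquad\mathbb E_n\|rJ_\theta\nabla f_\theta\|^2\ge c\|\theta\|^4 .$$

*Proof.* Lemma A.3(a) gives $\|\mathbb E_n\xi\nabla f_\theta\|\le C\nu\|\theta\|$. With (5), this proves the first bound.

Put $A_j=\mathbb E_n[\phi'(w_j\cdot x)xx^\top]\succeq\kappa I$. The blocks of $J_\theta$ are $A_jw_j$ and $a_jA_j$, which proves the second bound.

For the third, assume $\theta\neq0$ and let $q(x)=x^\top J_\theta\nabla f_\theta(x)/\|\theta\|^2$. Then $|q|\le1$ and $\mathbb E_nq=\|J_\theta\|_F^2/\|\theta\|^2\ge\kappa^2$. By (9), $\|q-q\circ\pi\|_1\le C\sqrt{\zeta+\nu^2}$. Since $y\in\{0,1\}$,
$$|r|=\sigma(f_\theta)+y(1-2\sigma(f_\theta))\ge\sigma(-B)+\xi\,(1-2\sigma(f_\theta)).$$
The function $q\circ\pi$ is constant on each of the finitely many cells $E$ of $\pi$. Apply Lemma A.3(c) to the functions $\mathbf 1_E(x)(1-2\sigma(z))$ to obtain
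$$\mathbb E_n|rq|\ge\sigma(-B)\kappa^2-C\sqrt{\zeta+\nu^2}-C_\zeta(\log n)^{-1/2}.$$
The right side is at least $c$ for a small constant $\zeta$ and large $n$. Finally, $\|J_\theta\nabla f_\theta(x)\|\ge\|\theta\|^2|q(x)|$, and Jensen's inequality finishes the proof. ∎

## B Proof of Theorem 3.1

A *block* is a window of length at most $3/\eta$. Write $e_t=e(\theta_t)$ and $Q_t=Q(\theta_t)$.

### B.1 The Noise Floor

**Lemma B.1.** Fix a block $I$ starting at $t_0$. Condition on the trajectory up to $t_0$, suppose $\|\theta_{t_0}\|^2\le KN$, and put $S=\eta\|\theta_{t_0}\|^2$. There is a variable $X_I\ge0$, determined by the iterates in $I$, with $\mathbb P(X_I>z)\le\exp(-z)$ and
$$S/\eta\le C_1\Big(\sum_{t\in I}e_t+1+\max(1,S)\,X_I\Big).\tag{11}$$

*Proof.* If $S\le\eta$, take $X_I=0$. Otherwise put $b=\max(1,S)$, $s=S/b\in[\eta,1]$ and $\bar e_t=e_t/b$. We track the correlation of the error with linear functions, through a function that is quadratic near zero and Lipschitz:
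$$Z_t=b^{-1}\mathbb E_n[x\,u_{\theta_t}(x)],\qquad h(Z)=\sqrt{1+\|Z\|^2}-1,\qquad h_t=h(Z_t).$$
By (5), $\|Z_t\|\le C(\sqrt{e_t}+e_t)/b\le C(\sqrt{\bar e_t}+\bar e_t)$. Each of the following quantities is therefore at most $C\bar e_t$:
$$h_t,\qquad\|\nabla h(Z_t)\|^2,\qquad\mathbf 1\{\|Z_t\|>1\},\qquad\|Z_t\|\min(1,\sqrt{e_t}).\tag{12}$$

*Increments.* Throughout $I$, $\eta\|\theta_t\|^2$ is within a factor $K$ of $S$. By (8) with $\zeta=\eta$,
$$\Delta Z_t=-(\eta/b)J_{\theta_t}g_t+O\big(s(\eta+\nu^2)\big).$$
Lemma A.5 gives
$$\|\Delta Z_t\|\le Cs,\qquad\mathbb E_t\|\Delta Z_t\|^2\ge cs^2,\qquad\|\mathbb E_t\Delta Z_t\|\le Cs\big(\min(1,\sqrt{e_t})+\nu+\eta\big).$$

*Drift.* The function $h$ is convex, and it is strongly convex on bounded sets. Hence
$$\Delta h_t\ge\nabla h(Z_t)\cdot\Delta Z_t+c\|\Delta Z_t\|^2\mathbf 1\{\|Z_t\|\le1\}.$$
Take expectations, and use (12) and $\|\nabla h(Z)\|\le\|Z\|$. This gives
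$$\mathbb E_t\Delta h_t\ge cs^2-Cs\bar e_t-Cs(\nu+\eta)^2 .$$
By (1), $(\nu+\eta)^2$ is a small multiple of $\eta\le s$, so the first term absorbs the last.

*Concentration.* We have $|\Delta h_t|\le Cs$. Since $\nabla^2h\preceq I$, we also have $(\Delta h_t)^2\le Cs^2(\bar e_t+s^2)$. For a small constant $\lambda$, the inequality $\exp(-z)\le1-z+z^2$ on $[-1,1]$ yields
$$\mathbb E_t\exp(-\lambda\Delta h_t/s)\le\exp(-c_2s+C_2\bar e_t).$$
Thus the exponential of
$$\Xi_j=-\frac\lambda s(h_{t_0+j}-h_{t_0})+\sum_{t=t_0}^{t_0+j-1}(c_2s-C_2\bar e_t)$$
is a supermartingale. By the maximal inequality, $X_I=\max_{0\le j<|I|}\Xi_j$ has the stated tail.

Choose the $j\in[|I|/2,|I|)$ that minimizes $\bar e_{t_0+j}$. By (12), $h_{t_0+j}\le C\eta\sum_I\bar e_t$. Since $h_{t_0}\ge0$ and $\eta\le s$, the inequality $\Xi_j\le X_I$ gives $s/\eta\le C(\sum_I\bar e_t+X_I)$. Multiplying by $b$ proves (11). ∎

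### B.2 The Oracle Inequality below a Norm Cap

Set $X_I=0$ for blocks that start at squared norm above $KN$. Fix a partition of each window $W\subset[0,T)$ into at most $\eta|W|$ blocks. There are at most $T^2$ windows, and $\mathbb E\exp(X_I/2)\le2$ conditionally on the past. By (1) and union bounds, with probability at least $1-\delta$,
$$X_I\le\frac1{2C_1\eta}\quad\text{for every block},\qquad\sum_{I\text{ in }W}X_I\le C(\eta|W|+\iota)\quad\text{for every window}.\tag{13}$$

Assume (13), and consider a block that starts at squared norm at most $KN$. If $S>1$, the last term of (11) contributes at most $S/(2\eta)$ and can be moved to the left. In either case, Lemma A.1 gives
$$\sum_IQ_t\le C\Big(\sum_Ie_t+1+X_I\Big).$$
By Lemma A.3(b), $e_t\le\widehat{\mathcal E}(\theta_t)+C\rho Q_t$. The condition $\eta\ge C\epsilon_n$ makes $\rho$ small enough to absorb the term $C\rho Q_t$. Therefore
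$$c\sum_{t\in I}Q_t\le\sum_{t\in I}\widehat{\mathcal E}(\theta_t)+1+X_I.\tag{14}$$
Summing over blocks, every window on which $\|\theta_t\|^2\le KN$ satisfies
$$\langle Q\rangle_W\le C\big(\langle\widehat{\mathcal E}\rangle_W^++\eta+\iota/|W|\big).$$
This implies (2), and Lemma A.3(b) then gives (3).

### B.3 The Norm Cannot Cross the Cap before a Blow-up

Suppose $t_1\le T$ is the first time at which $\|\theta_{t_1}\|^2>KN$. By Lemma A.1, $t_1>3/\eta$. The $\lceil1/\eta\rceil$ times preceding $t_1$ form a block $I$ on which $N\le\|\theta_t\|^2\le KN$. By (13) and (14),
$$\langle\mathcal L\rangle_I\ge\langle\widehat{\mathcal E}\rangle_I\ge c\eta N-C>M$$
for large $n$. Hence $\tau<t_1$, and Section B.2 applies to every window in $[0,\min(\tau,T))$. ∎

## C Proof of Proposition 3.3

Divide $[-1,1]$ into $m=\lfloor n^{1/5}\rfloor$ equal cells. Let $G_j$ be the hat function of height one on cell $j$. It is a second difference of three translates of $\phi$, so a balanced network of squared norm $O(m)$ represents it. For a small constant $c_0$, the function
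$$f=c_0m^{-2}\sum_j\operatorname{sign}(\mathbb E_n\xi G_j)\,G_j$$
therefore equals $f_{\theta_0}$ for an admissible $\theta_0$ with $\|\theta_0\|\le1$.

Comparing second and fourth moments gives $\mathbb E|\mathbb E_n\xi G_j|\ge c(nm)^{-1/2}$. The sum $\sum_j|\mathbb E_n\xi G_j|$ has variance $O(1/n)$ by the Efron–Stein inequality. So, with probability tending to one,
$$\widehat{\mathcal E}(\theta_0)\le c_0^2m^{-4}/8-c\,c_0m^{-2}\sqrt{m/n}\le-c'n^{-4/5}.$$

For $t\le3/\eta$ we have $\|\theta_t\|^2\le K$. Write $\bar g_t=\mathbb E_tg_t$. Lemma A.4 uses only Lemma A.3(a), so it applies here. With $\partial_z^2\ell\le1/4$, it gives
$$\Delta\mathcal L(\theta_t)\le-\eta\,\bar g_t\cdot g_t+C\eta(\eta+\nu^2).$$
Since $\|g_t\|\le C$, Hoeffding's lemma gives $\mathbb E_t\exp(-\lambda\bar g_t\cdot g_t)\le1$ for a small constant $\lambda$. With probability at least $0.9$, all partial sums of $-\bar g_t\cdot g_t$ are then at most $C$. On that event $\mathcal L(\theta_t)\le\mathcal L(\theta_0)+C(\eta+\nu^2)$ for all $t\le3/\eta$. This increase is less than $c'n^{-4/5}/2$. ∎

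## D Proof of Theorem 3.4

By Section B.2, it suffices to show that $\|\theta_t\|^2\le N$ for all $t\le T$, with probability at least $1-\delta$.

For (a), note that $(\sigma(z)-y)z\ge-1/2$. So (6) gives $\|\theta_{t+1}\|^2\le(1+\eta^2)\|\theta_t\|^2+2\eta$, and hence $\|\theta_t\|^2\le3\exp(\eta^2t)/\eta$. This is at most $N$ for $t\le c\eta^{-2}\log n$, because $\eta N$ grows polynomially in $n$.

For (b), we need the noise floor with nearly its exact constant. We choose small constants in this order: first $\lambda$, then $\beta$ and $\zeta$, then $v_*$, then $s$. Finally we take $\gamma$, $\eta$ and $1/n$ small enough in terms of $s$. Constants written $C_\lambda$ may depend on $\lambda$ but not on later choices.

### D.1 Freezing the Features

Consider $m=\lfloor\zeta/\eta\rfloor$ steps from a time $t_0$ at which $S=\eta\|\theta_{t_0}\|^2\in[s,2s]$. Put
$$R=\|\theta_{t_0}\|,\qquad\psi_t=\nabla f_t/R,\qquad\psi=\psi_{t_0},\qquad H=\mathbb E_n\psi\psi^\top,\qquad\vartheta=\operatorname{tr}H .$$
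By Lemma A.5, $1\ge\vartheta\ge\|J_{\theta_{t_0}}\|_F^2/R^2\ge\kappa^2$. During these steps $\|\psi_t\|\le2$, and (9) gives $\mathbb E_n\|\psi_t-\psi\|^2\le C\zeta$.

Apply (9) with a sufficiently fine fixed net. It shows that $\psi$ has mean squared distance at most $\vartheta/200$ from a subspace of constant dimension $m_0$. The eigenvalues of $H$ below $\lambda$ therefore sum to at most $m_0\lambda+\vartheta/200$. Let $P$ project onto the eigenvectors with eigenvalue at least $\lambda$. We choose $\lambda$ so that $\operatorname{tr}(PH)\ge0.99\vartheta$.

Let $\chi(z)=4\sigma(z)-2$, which satisfies $\chi'=1-\chi^2/4$ and $|\chi|\le\min(2,|z|)$. Put $v_t=\|\chi(f_t)\|_2$, $\mu_t=\mathbb E_n[\chi(f_t)\psi]$ and $\hat g_t=g_t/R$. Since $r=\chi(f_t)/4+(\tfrac12-y)$,
$$\mathbb E_t\hat g_t=\tfrac14\mu_t+O(\sqrt\zeta\,v_t+s),\qquad\mathbb E_t\big\|\hat g_t-(\tfrac12-y_{i_t})\psi(x_{i_t})\big\|^2\le C(v_t^2+\zeta).\tag{15}$$
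The first estimate uses Lemma A.3(a) and $\gamma,\nu\le s$.

### D.2 A Floor with a Nearly Exact Constant

Define $Y_t=H^\dagger P\mu_t$, where $H^\dagger$ is the pseudoinverse. Then $\|Y_t\|\le v_t/\lambda$, and Bessel's inequality gives $0\le Y_t\cdot P\mu_t\le v_t^2$. By Lemma A.4 and Taylor's formula,
$$\Delta Y_t=-S\,\Pi_t\hat g_t+O(C_\lambda Ss),\qquad\Pi_t=H^\dagger P\,\mathbb E_n[\chi'(f_t)\psi\psi_t^\top],\qquad\|\Pi_t-P\|\le C_\lambda(v_t^2+\sqrt\zeta).$$

Let $G(Y)=2\beta^2h(Y/\beta)$, with $h$ as in Lemma B.1. This function is convex. Its gradient is $2Y$ times a factor in $(0,1]$, and has norm at most $2\beta$. Its Hessian is at least $2(1+\|Y\|^2/\beta^2)^{-3/2}I$.

By (15), the first-order term of $\mathbb E_t\Delta G(Y_t)$ satisfies
$$S^{-1}\nabla G(Y_t)\cdot\mathbb E_t\Delta Y_t\ge-\tfrac12v_t^2-C_\lambda\big[(\beta+\sqrt\zeta)v_t^2+sv_t\big]\ge-0.55v_t^2-C_\lambda s^2 .$$
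Here the part of $\Pi_t-P$ of size $v_t^2$ is paired with $\|\nabla G\|\le2\beta$. The other errors are paired with $\|\nabla G\|\le2v_t/\lambda$.

The Taylor remainder of $G$ is nonnegative, and we bound it in two cases.

- If $v_t\le v_*$, then $Y_t$ and $Y_{t+1}$ are much smaller than $\beta$, so the remainder is at least $0.99\|\Delta Y_t\|^2$. By (15), the root mean square of $\Delta Y_t/S$ is at least $\tfrac12\sqrt{0.99\vartheta}-C_\lambda(v_*+\sqrt\zeta+s)$. The expected remainder is thus at least $0.9S^2\vartheta/4$.
- If $v_t>v_*$, then $0.9S\vartheta/4\le0.05v_t^2$ for small $s$.

In both cases,
$$S^{-1}\mathbb E_t\Delta G(Y_t)\ge0.9\,\frac{S\vartheta}4-0.6v_t^2-C_\lambda s^2.\tag{16}$$

### D.3 The Drift of the Norm

Let $\Phi(z,y)=\min\{(\sigma(z)-y)z,\,3\}$. By (6),
$$\eta^{-1}\Delta\|\theta_t\|^2\le U_t:=-4\Phi(f_t(x_{i_t}),y_{i_t})+S\|\hat g_t\|^2 .$$
The average of $\Phi(z,0)$ and $\Phi(z,1)$ is at least $\chi(z)^2/4$. Indeed, it equals $z\chi(z)/4$ when the truncation is inactive, and it exceeds $1$ otherwise.

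The difference $\Phi(z,1)-\Phi(z,0)$ is bounded, Lipschitz and $O(|\chi(z)|)$. Lemma A.3(c) therefore gives
$$\mathbb E_n\Phi(f_t,y)\ge v_t^2/4-C\gamma v_t-C(\log n)^{-1/2}.$$
By (15), $\mathbb E_t\|\hat g_t\|^2\le1.1\vartheta/4+Cv_t^2$. Hence
$$\mathbb E_tU_t\le1.1\,\frac{S\vartheta}4-0.95v_t^2+Cs^2.\tag{17}$$

### D.4 Putting Everything Together

The variables $U_t-1.5\,\Delta G(Y_t)/S$ are bounded by a constant. By (16) and (17), their conditional means are at most
$$-S\vartheta/16+C_\lambda s^2\le-s\kappa^2/20 .$$
Also $0\le G(Y_t)\le C_\lambda$. Azuma's inequality shows that, with probability at least $1-\exp(-c/\eta)$,
$$\eta^{-1}\big(\|\theta_{t_0+m}\|^2-\|\theta_{t_0}\|^2\big)\le-ms\kappa^2/40+C_\lambda/s<0 .$$
The last inequality holds because $\eta$ is small.

Apply this at every multiple of $m$ before $T$ at which $\eta\|\theta\|^2\in[s,2s]$. By (1), the total failure probability is at most $\delta$. The squared norm at most doubles in $m$ steps. By induction, $\eta\|\theta_t\|^2\le2s$ at multiples of $m$, and $\eta\|\theta_t\|^2\le4s$ at all $t\le T$. Since $4s/\eta\le N$, part (b) follows. ∎

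## E Proof of Theorem 3.5

We show that some early window has a small training loss, using a distance-to-comparator argument as in Ji and Telgarsky (2020). Theorem 3.1 then protects the selected window, wherever it occurs.

Put $D=\sqrt\omega$, so that $\|\theta_0-\theta^*\|^2\le D$. Consider a time at which $\|\theta_t-\theta^*\|^2\le4D$. The output layer then has norm at most $3\sqrt D$, and $\|\theta_t\|\le2R$. In particular $\mathcal L(\theta_t)\le\log2+6R\sqrt D\le M$.

Let $\Gamma=f_{\theta^*}-f_t-\nabla f_t\cdot(\theta^*-\theta_t)$. Formula (10) and Cauchy–Schwarz give $|\Gamma|\le CD$. Writing the differences of $\phi$ in (10) as integrals of $\phi'$, Lemma A.3(a) gives $|\mathbb E_n\xi\Gamma|\le C\nu D$. Convexity of $\ell$, (5) and Lemma A.3(b) now yield
$$\mathbb E_tg_t\cdot(\theta_t-\theta^*)\ge\widehat{\mathcal E}(\theta_t)-\widehat{\mathcal E}(\theta^*)-CD(\sqrt{e_t}+\nu)\ge e_t/2-C\omega .$$
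Consequently
$$\Delta\|\theta_t-\theta^*\|^2\le-\eta e_t+C\eta\omega+m_t,$$
where the $m_t$ are martingale differences with $|m_t|\le C\eta R\sqrt D$.

Let $T_0$ be the largest multiple of $\lceil1/\eta\rceil$ below $c_1/(\eta D)$, for a small constant $c_1$. Since $\omega$ is small, $c_1/(2\eta D)\le T_0\le T$. Stop the process when the squared distance exceeds $4D$. Up to time $T_0$, the terms $C\eta\omega$ sum to at most $Cc_1D$. By the maximal form of Azuma's inequality, with probability at least $1-\delta$ all partial sums of $m_t$ are at most
$$C\eta R\sqrt{DT_0\iota}\le C\sqrt{c_1}\,D .$$
Choose $c_1$ so that both bounds are at most $D$. Then the process does not stop by time $T_0$, we have $\tau>T_0$, and $\eta\sum_{t<T_0}e_t\le3D$.

The average of $e_t$ over $t<T_0$ is thus $O(\omega)$. By Lemma A.3(b), one of the candidate windows has $\langle\widehat{\mathcal E}\rangle_W\le C\omega$, and so does the selected one. Theorem 3.1 and convexity give $\mathcal E(\bar f)\le\langle\mathcal E\rangle_W\le C\omega$. ∎

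**Random hidden weights.** Take $w_j=Rv_j/\sqrt k$, with $v_j$ independent and uniform on the sphere. For a square-integrable function $G$ on the sphere, let $F_G(x)=\mathbb E_v[G(v)\phi(v\cdot x)]$ and $a_j^*=G(v_j)/(R\sqrt k)$. Then
$$\mathbb E\|a^*\|^2=\|G\|_{L^2}^2/R^2,\qquad\mathbb E\,\mathcal E(\theta^*)\le\mathbb E(F_G-f_0)^2+\|G\|_{L^2}^2/k .$$
With a bias coordinate, the functions $F_G$ are dense in $L^2$ by universal approximation. If $k\to\infty$ and $\eta\iota\to0$, letting $R\to\infty$ slowly gives $\omega\to0$ in probability. This proves consistency.

In the univariate model with $\int|f_0''|=O(1)$, extend $f_0$ linearly and smooth it with a symmetric kernel of width $b$. The result $f_b$ satisfies $\mathbb E(f_b-f_0)^2=O(b^3)$ and $\int(f_b'')^2=O(1/b)$. Taylor's formula with integral remainder writes $f_b$ as $F_G$ with $\|G\|_{L^2}^2=O(1/b)$. Take
$$\eta=C\epsilon_n,\qquad b=\eta^{2/11},\qquad R^2=\eta^{-5/11},\qquad k\ge n,$$
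with $T$ and $1/\delta$ polynomial in $n$. Markov's inequality gives $\omega=\widetilde O(\eta^{6/11})=\widetilde O(n^{-24/55})$ in probability.
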